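# CONVERGENCE TO A POINT IN SUBGRADIENT METHODS WITH ADAPTIVE STEP-SIZE REGULATION

Claude

*Autonomous unpublished manuscript*

## FOREWORD

In Chepurnoj's subgradient method the step-size $r_k$ is kept until the mean of the subgradients falls below a tolerance $\varepsilon_k$, where $r_k\to0$ and $\varepsilon_k\to0$. This paper asks when the iterates have a single limit. For a Lipschitz convex function on $E^n$ that attains its minimum, the condition $\sum(r_k/\varepsilon_k)^2<\infty$ is proved sufficient. No larger exponent works in all dimensions.

For the stochastic finite-difference analog the same condition is necessary and sufficient for almost sure convergence on this class, in each dimension $n\ge4$. Here the ratios $r_k/\varepsilon_k$ are nonincreasing, the difference step is $ar_k$ with a constant $a\ge2n$, and no waiting period is imposed. The main tool in the deterministic case is a bound on the quadratic variation of an arbitrary subgradient trajectory.

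## CONTENTS

1. Overview of results on convergence of subgradient trajectories
2. Convergence of the method with adaptive step-size regulation
3. Quadratic variation of subgradient trajectories
4. Divergent trajectories with exact subgradients
5. The stochastic finite-difference analog

## 1. OVERVIEW OF RESULTS ON CONVERGENCE OF SUBGRADIENT TRAJECTORIES

The subgradient method of N.Z. Shor [16] has the form

$$x^{s+1}=x^s-h_sg^s,\qquad g^s\in\partial f(x^s),\quad h_s>0. \tag{1.1}$$

If $\sum h_s=\infty$ and $\sum h_s^2<\infty$, and the subgradients are bounded, the whole sequence converges to a minimizer whenever one exists [1]. The stochastic version of this fact follows from the theorem of Robbins and Siegmund [15].

Nurminskij and Zhelikovskij [12] let the computation decide when to reduce the step. They keep it constant until the convex hull of the collected subgradients comes close to the origin. Chepurnoj [4] replaced the convex hull by the arithmetic mean. For convex functions with bounded level sets he proved that all limit points are minimizers, for any steps $r_k\to0$ and tolerances $\varepsilon_k\to0$. He also described a stochastic finite-difference analog. Related tests, based on the distance travelled, are now used for stochastic gradient descent [13].

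Under this rule the lengths of the stages are not known in advance, so the condition $\sum h_s^2<\infty$ cannot be checked beforehand. We ask **which steps and tolerances make the whole sequence converge.**

The relevant quantity is the ratio

$$\lambda_k=r_k/\varepsilon_k .$$

A stage with displacement $\Delta_k$ contributes at most about $\lambda_k\|\Delta_k\|$ to $\sum h_s^2$. The classical argument therefore gives convergence when $\sum\lambda_k<\infty$. To do better one has to control the displacements.

In finite dimension, steepest descent curves of convex functions have finite length [5, 10]. So do the trajectories of gradient descent with small steps on smooth convex functions [7]. These results use the decrease of $f$ along the trajectory, and they fail for (1.1) even when $f(x)=|x|$. We prove a substitute, which appears to be new: along every subsequence of (1.1), the sum of the *squared* increments is bounded in terms of the initial distance and the sum of the squared step lengths.

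The answer to the question is as follows.

- With exact subgradients, $\sum\lambda_k^2<\infty$ implies convergence to a point. No monotonicity of the parameters is needed (Theorem 2.1).
- For every $p>2$ the condition $\sum\lambda_k^p<\infty$ is insufficient in some finite dimension. In $E^8$ the iterates may diverge when step and tolerance are both divided by 3 at each stage (Theorem 4.1). A common reduction factor is a natural choice in practice; see the experiments in [8].
- For the finite-difference analog, square summability is the exact condition when $n\ge4$, under the restrictions given in the foreword. Theorems 5.1 and 5.2 also cover waiting periods.

We do not determine the best exponent for exact subgradients in a fixed dimension, or whether the condition is necessary for finite differences when $n\le3$. Averaging is used only in the test, not in the direction of motion.

Throughout, the problem is

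$$\min_{x\in E^n}f(x), \tag{$*$}$$

where $f$ is convex and Lipschitz with constant $G$, and the set $X^*$ of minimizers is nonempty. We write $f^*=\min f$ and $D=\operatorname{dist}(x^0,X^*)$. The sequences $r_k$ and $\varepsilon_k$ are positive and tend to zero.

## 2. CONVERGENCE OF THE METHOD WITH ADAPTIVE STEP-SIZE REGULATION

**Description of Algorithm 1**

Choose $x^0$ and $g^0\in\partial f(x^0)$. Put $s=j=k=0$.

*Step 1.* Compute $x^{s+1}=x^s-r_kg^s$, choose $g^{s+1}\in\partial f(x^{s+1})$, and increase $s$ by one.

*Step 2.* If $\|g^j+\dots+g^s\|>\varepsilon_k(s-j+1)$, return to Step 1.

*Step 3.* Put $j=s$, increase $k$ by one, and return to Step 1.

Let $s_k$ be the instant at which stage $k$ begins, let $N_k=s_{k+1}-s_k$, and let $h_s$ be the step-size used at iteration $s$.

**THEOREM 2.1** *Let problem $(*)$ be solved by Algorithm 1, and let $\Lambda=\sum\lambda_k^2<\infty$. Then $x^s$ converges to a point of $X^*$, and*

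$$\sum_s h_s^2\le 2\sum_k r_k^2+2D\sqrt{C_n\Lambda}+C_nG^2\Lambda<\infty, \tag{2.1}$$

*where $C_n$ depends only on $n$.*

**PROOF** We use the following statement, which is proved in Section 3.

**THEOREM 2.2** *There is a constant $C_n$, depending only on $n$, such that for every sequence (1.1) and all indices $i_0<i_1<\dots<i_q$,*

$$\sum_{k<q}\|x^{i_{k+1}}-x^{i_k}\|^2\le C_n\Big(D^2+\sum_{s<i_q}\|x^{s+1}-x^s\|^2\Big).$$

For every $z$ the subgradient inequality gives

$$\|x^{s+1}-z\|^2\le\|x^s-z\|^2-2h_s\big(f(x^s)-f(z)\big)+\|x^{s+1}-x^s\|^2. \tag{2.2}$$

If stage $k$ has at least $N\ge2$ steps, the inequality of Step 2 held for its first $N$ subgradients. Hence

$$\|x^{s_k+N}-x^{s_k}\|>r_k\varepsilon_kN.$$

By (2.2) with $z\in X^*$, the left side is $O(\sqrt N)$. So every stage is finite, and

$$r_k^2N_k\le r_k^2+\lambda_k\|x^{s_{k+1}}-x^{s_k}\|.$$

Put $B_q=\sum_{k<q}r_k^2N_k$. The Cauchy–Schwarz inequality and Theorem 2.2 give

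$$B_q\le\sum_k r_k^2+\sqrt{C_n\Lambda(D^2+G^2B_q)}\le\sum_k r_k^2+D\sqrt{C_n\Lambda}+\tfrac12C_nG^2\Lambda+\tfrac12B_q.$$

Since $r_k=\lambda_k\varepsilon_k$ is square summable, (2.1) follows.

Theorem 2.2 now bounds the sum of squared increments along every subsequence. Thus $x^s$ is a Cauchy sequence. Let $\bar x$ be its limit. For every $z$,

$$f(z)\ge f(\bar x)+(g^s,z-\bar x)-2G\|x^s-\bar x\|.$$

Average this over $s_k\le s\le s_{k+1}$. The mean subgradient has norm at most $\varepsilon_k$, so letting $k\to\infty$ gives $f(z)\ge f(\bar x)$. ∎

**REMARK** In [4] the function has bounded level sets but need not be Lipschitz, and the method is restarted when $f$ exceeds $f(x^0)+\delta$. It is shown there that only finitely many restarts occur. After the last one the iterates stay in a compact set, so the proof above gives convergence in that setting too.

## 3. QUADRATIC VARIATION OF SUBGRADIENT TRAJECTORIES

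We use the following standard facts [3]. The inclusion $\dot y\in-\partial f(y)$ generates a semigroup $\Phi_t$ of nonexpansive maps. The value $f(\Phi_tx)$ is nonincreasing in $t$, and for every $z$,

$$\|\Phi_tx-z\|^2\le\|x-z\|^2-2t\big(f(\Phi_tx)-f(z)\big). \tag{3.1}$$

In particular, the orbits are bounded. Define

$$U(x)=\int\sup_{t\ge0}(\Phi_tx,\theta)\,d\theta,$$

where $d\theta$ is the uniform probability measure on the unit sphere. This is half the mean width of the orbit of $x$. Its decrease along the orbit is the argument of [5, 10], which we include for completeness. We also need that it is Lipschitz in $x$.

**LEMMA 3.1** *The function $U$ is nonnegative and 1-Lipschitz. For some $c\in(0,1]$ depending only on $n$,*

$$U(x)-U(\Phi_tx)\ge c\|x-\Phi_tx\|.$$

**PROOF** We have $U(x)\ge\int(x,\theta)\,d\theta=0$. The Lipschitz property holds because the maps $\Phi_t$ are nonexpansive.

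Let $y=\Phi_tx\ne x$, and let $\Gamma$ be the orbit of $y$. For $z\in\Gamma$, (3.1) gives $\|y-z\|\le\|x-z\|$, so $\|x-z\|\ge\|x-y\|/2$. If $z'\in\Gamma$ comes after $z$, then likewise $\|z-z'\|\le\|x-z'\|$, so $(z-x,z'-x)\ge0$.

Thus the unit vectors $(z-x)/\|z-x\|$ have nonnegative scalar products. By Carathéodory's theorem their convex hull is at distance at least $\kappa=(n+1)^{-1/2}$ from the origin. Hence some unit vector $e$ has scalar product at least $\kappa$ with all of them. For $\|\theta+e\|\le\kappa/2$ we obtain

$$\sup_{z\in\Gamma}(z,\theta)\le(x,\theta)-\kappa\|x-y\|/4.$$

For all other $\theta$ the integrand of $U(y)$ is at most that of $U(x)$. Integration proves the lemma. ∎

The next comparison is of a type familiar in the theory of contraction semigroups; see [14].

**LEMMA 3.2** *For a sequence (1.1), indices $i\le j$, and $\tau=h_i+\dots+h_{j-1}$,*

$$\|x^j-\Phi_\tau x^i\|^2\le\sum_{s=i}^{j-1}\|x^{s+1}-x^s\|^2.$$

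**PROOF** Put $y^i=x^i$ and $y^{s+1}=\Phi_{h_s}y^s$. Add (2.2) with $z=y^{s+1}$ to (3.1) with $x=y^s$, $z=x^s$, $t=h_s$. The function values cancel, leaving

$$\|x^{s+1}-y^{s+1}\|^2\le\|x^s-y^s\|^2+\|x^{s+1}-x^s\|^2.$$

Sum over $s$. ∎

**PROOF OF THEOREM 2.2** Below, $C$ denotes constants depending only on $n$.

*1. A change of time.* Let $A=\sum_{s<i_q}\|x^{s+1}-x^s\|^2$. Define a polygonal path $x(t)$, $0\le t\le A$, which traverses the segment $[x^s,x^{s+1}]$ at constant speed in time $\|x^{s+1}-x^s\|^2$. Extend it by constants to the whole real line. By (2.2), its squared diameter is at most $T=4(D^2+A)$.

Write $u(t)=U(x(t))$ and $\delta[a,b]=\|x(a)-x(b)\|$. Let $d_S$ denote the distance to a nonempty level set $S=\{f\le\text{const}\}$, and $P_S$ the projection onto it. The path has three properties.

(i) For every such $S$, the derivative of $d_S(x(t))^2$ is at most 2 almost everywhere.

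(ii) For $a\le b$, we have $c\,\delta[a,b]\le u(a)-u(b)+4\sqrt{b-a}$.

(iii) For $a\le b$, there is a level set $S$ with

$$d_S(x(b))\le2\sqrt{b-a},\qquad \delta[a,b]\le2d_S(x(a))+5\sqrt{b-a}.$$

To prove (i), put $e=x^{s+1}-x^s$. The subgradient inequality gives $(x^s-P_Sx^s,e)\le0$. Since $I-P_S$ is nonexpansive, $(x-P_Sx,e)\le\|e\|^2$ on the whole segment. The velocity there is $e/\|e\|^2$, and (i) follows.

If $[a,b]$ has no vertex time in its interior, then $\delta[a,b]\le\sqrt{b-a}$. In this case (iii) is immediate and (ii) holds with 2 in place of 4. If both $a$ and $b$ are vertex times, Lemmas 3.1 and 3.2 also give (ii) with the constant 2. Every interval splits into at most three pieces of these kinds, which proves (ii).

For the remaining case of (iii), let $x^i$ and $x^j$ be the first and last vertices passed during $[a,b]$. Take $y=\Phi_\tau x^i$ as in Lemma 3.2 and $S=\{f\le f(y)\}$. Then $\|x(b)-y\|\le2\sqrt{b-a}$. Inequality (3.1) with $z=P_Sx^i$ gives $\|x^i-y\|\le2d_S(x^i)$. Together with $\|x(a)-x^i\|\le\sqrt{b-a}$, this proves (iii).

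Summing (ii) over a partition of $[a,b]$ into $m$ intervals $I$ gives

$$c\sum_I\delta I\le\delta[a,b]+4\sqrt{m(b-a)}. \tag{3.2}$$

Put $M=100/c$, and call $[a,b]$ *fast* if $\delta[a,b]\ge M\sqrt{b-a}$. For a fast interval, (ii) and (3.2) with $m=3$ give

$$\delta[a,b]\le\frac2c\big(u(a)-u(b)\big),\qquad \operatorname{diam}x([a,b])\le\frac2c\,\delta[a,b]. \tag{3.3}$$

*2. Assigning a dyadic interval to each large increment.* The indices $i_k$ define nonoverlapping intervals $J_k=[a_k,b_k]$. We discard those of length zero. The intervals that are not fast contribute at most $M^2A$ to $\sum(\delta J_k)^2$.

For a fast $J_k$, let $\sigma_k$ be the largest $\sigma\le a_k$ with $\delta[\sigma,b_k]=M\sqrt{b_k-\sigma}$. It exists because the path is bounded and continuous. Put $\ell_k=b_k-\sigma_k$. Then $\sigma_k\ge-T$, and

$$[a,b_k]\text{ is fast for all }a\in[\sigma_k,a_k],\qquad \operatorname{diam}x([\sigma_k,b_k])\le C\sqrt{\ell_k}. \tag{3.4}$$

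Hence the fast intervals with $|J_k|\ge\ell_k/2$ contribute at most $CA$. From now on we consider only the other fast intervals.

Fix an integer $m$ with $M+4\sqrt{2m+1}\le cm$. The first half of $[\sigma_k,b_k]$ contains $m$ dyadic intervals whose common length lies in $(\ell_k/(8m),\ell_k/(4m)]$. Choose in each of them two instants that realize the diameter of its image, and apply (3.2). It follows that one of these intervals, which we call $H_k$, satisfies

$$\operatorname{diam}x(H_k)\le\sqrt{\ell_k}. \tag{3.5}$$

Suppose the indices $k_1<\dots<k_p$ receive the same interval $H$, with left endpoint $a_H$. By (3.4) the intervals

$$[a_H,b_{k_1}],\ [b_{k_1},b_{k_2}],\ \dots,\ [b_{k_{p-1}},b_{k_p}]$$

are fast. They contain $J_{k_1},\dots,J_{k_p}$ respectively. By (3.3) and (3.4),

$$\sum_i\delta J_{k_i}\le C\big(u(a_H)-u(b_{k_p})\big)\le C\sqrt{|H|}.$$

These indices therefore contribute at most $C|H|$. Let $\mathcal H$ be the finite family of distinct intervals $H_k$. It remains to show that

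$$\sum_{H\in\mathcal H}|H|\le C(A+T). \tag{3.6}$$

*3. Packing.* Inequality (3.6) is a packing condition of Carleson type. We prove it by attaching a direction to each $H$.

For $H\in\mathcal H$ fix one $k$ with $H_k=H$. Put $b_H=b_k$, $\ell=\ell_k$ and $e_H=x(a_H)-x(b_H)$. By (3.4), $\|e_H\|\ge70\sqrt\ell$. Let $S$ be given by (iii) for $[a_H,b_H]$. Then $d_S(x(a_H))\ge32\sqrt\ell$. By convexity of $d_S$, the unit vector $\nu_H=\nabla d_S(x(a_H))$ satisfies

$$(\nu_H,e_H)\ge d_S(x(a_H))-d_S(x(b_H))\ge0.4\|e_H\|. \tag{3.7}$$

By (3.5), the ball of radius $\sqrt\ell$ about $x(a_H)$ contains $x(H)$. On this ball $d_S\ge\sqrt\ell$, and $\|\nabla d_S-\nu_H\|\le2/32<0.1$ because $I-P_S$ is nonexpansive.

By (i), the positive variation of $d_S(x(t))$ on $H$ is at most $|H|/\sqrt\ell\le\sqrt\ell$. By (3.5), its negative variation on $H$ is then at most $2\sqrt\ell\le C\sqrt{|H|}$.

Partition the unit sphere into $C$ sets of diameter at most $0.1$, and divide $\mathcal H$ into classes according to $\nu_H$. Suppose $H'$ is in the class of $H$ and $[a_{H'},b_{H'}]\subset H$. Then (3.7), applied to $H'$, gives

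$$d_S(x(a_{H'}))-d_S(x(b_{H'}))\ge(0.4-0.2)\|e_{H'}\|\ge\sqrt{|H'|}.$$

Consider all $H'\subset H$ in this class with $|H'|=2^{-j}|H|$. The intervals $[a_{H'},b_{H'}]$ have length at most $8m|H'|$, and their left endpoints are at least $|H'|$ apart. So they cover each point at most $8m+1$ times, and all but at most $8m$ of them lie in $H$. The bound on the negative variation shows that there are at most $C2^{j/2}$ of them.

Summing over $j$, the members of the class that are contained in $H$ have total length at most $C|H|$. The maximal members of a class do not overlap and lie in $[-T,A]$. This proves (3.6) and the theorem. ∎

## 4. DIVERGENT TRAJECTORIES WITH EXACT SUBGRADIENTS

**THEOREM 4.1** *Let $n\ge8$ be even, let $0\le\gamma<\frac12-\frac4{n+2}$, and put*

$$r_k=3^{-k},\qquad\varepsilon_k=3^{-k}(k+1)^\gamma.$$

*There are a Lipschitz convex function on $E^n$ with bounded level sets, an initial point, and a choice of subgradients for which the sequence of Algorithm 1 has no limit. Along this sequence $f(x^s)\le f(x^0)$, so the restart of [4] is never used.*

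Here $\lambda_k=(k+1)^{-\gamma}$. Given $p>2$, one can take $\gamma>1/p$ when $n$ is large. So the exponent 2 in Theorem 2.1 cannot be replaced by $p$.

In the example, one group of coordinates oscillates across a ridge, in a direction that changes from stage to stage. One further coordinate moves just fast enough to keep the stage from ending, while the last one drifts along $X^*$. The changing directions follow the idea of nested convex sets with nonsummable Hausdorff distances in [2].

**PROOF** *1. The directions.* Write $n=2m+2$ and $\beta=(1-2\gamma)/4$, so that $1/(m+2)<\beta\le1/4$. Choose $\beta_m$ with $1-2\beta<\beta_m<\min(1,m\beta)$. Let $\beta=\beta_1<\dots<\beta_m$ be equally spaced; then $\beta_{l+1}-\beta_l<\beta$. Fix $0<\mu<\beta_m+2\beta-1$. In $E^{2m}=\mathbb C^m$ put

$$p(t)=\frac{R(t)}{\sqrt m}\big(e^{\mathrm i\varphi_1(t)},\dots,e^{\mathrm i\varphi_m(t)}\big),\qquad R(t)=2+t^{-\mu},\qquad\varphi_l'(t)=t^{-\beta_l}.$$

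For a large $K$, let $p_k=p(K+k)$, $R_k=\|p_k\|\in[2,3]$, and $\phi_k=(p_k,p_k-p_{k+1})$. With $t=K+k$ we have $\phi_k\sim\frac2mt^{-2\beta}$ as $t\to\infty$. For large $K$, therefore,

$$0<\phi_k\le1,\qquad\phi_{k+1}\le1.02\,\phi_k,\qquad R_k-R_{k+1}\le\phi_k/100. \tag{4.1}$$

We claim that, for large $K$,

$$\|p_k\|^2-|(p_k,p_i)|\ge3\phi_k\qquad(i\ge k+2). \tag{4.2}$$

Put $j=i-k$. The left side is at least $2(R(t)-R(t+j))$. If $j>t^{\beta_m}$, this is at least a constant times $t^{\beta_m-1-\mu}$, which dominates $t^{-2\beta}$.

Otherwise take the least $l$ with $j\le t^{\beta_l}$. The angle $\chi=\varphi_l(t+j)-\varphi_l(t)$ is at most 1 and equals $(1-o(1))jt^{-\beta_l}$. The left side of (4.2) is at least $\frac4m(1-\cos\chi)\ge\frac{1.8}m\chi^2$. If $l=1$, then $\chi\ge(2-o(1))t^{-\beta}$. If $l>1$, then $\chi\ge(1-o(1))t^{\beta_{l-1}-\beta_l}$, which dominates $t^{-\beta}$. This proves (4.2).

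Put $\omega_k=r_k\phi_k$. By (4.1), $\omega_{k+1}\le0.34\,\omega_k$.

*2. The two slow coordinates.* For a small $\eta\in(0,1/2]$ put $\delta_k=\eta\lambda_k(K+k)^{-2\beta}$. This sequence decreases to zero, and

$$\sum\delta_k^2=\infty,\qquad\delta_k/(r_k\varepsilon_k)\to\infty.$$

Fix a large $k_1\ge1$. For $k\ge k_1$ let $\zeta_k=((-1)^k\delta_k,u_k)\in E^2$, where $u_{k+1}=u_k\pm\delta_k^2$. The signs are chosen so that $u_k$ stays in $[0,1]$ and has no limit. If $k_1$ is large enough, there are integers $L_k\ge0$ for which

$$z_k=\frac{\zeta_k-\zeta_{k+1}}{r_k(L_k+\frac12)}\quad\text{satisfies}\quad5\varepsilon_k\le\|z_k\|\le6\varepsilon_k.$$

For $k<k_1$ put $\zeta_k=\zeta_{k_1}$, $z_k=0$ and $L_k=0$. Define

$$\psi_k(\zeta)=\max\{0,(z_k,\zeta-\zeta_{k+1})\},\qquad Z_k=[-\delta_k,\delta_k]\times[0,1].$$

The rectangle $Z_k$ contains $\zeta_k$ and $\zeta_{k+1}$. The two coordinates of $z_i$ are bounded by $6\varepsilon_i$ and $6\varepsilon_i\delta_i$. So, if $\eta$ is small enough,

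$$0\le\psi_i\le18\varepsilon_l\delta_l\le\omega_l/100\quad\text{on }Z_k,\qquad l=\min(i,k). \tag{4.3}$$

*3. The function.* Put $c_k=\sum_{i\ge k}\big(\omega_i/6-\psi_{i+1}(\zeta_{i+1})\big)$. Then

$$c_k-c_{k+1}\ge0.16\,\omega_k,\qquad0<c_k\le0.26\,\omega_k.$$

For $(w,\zeta)\in E^{2m}\times E^2$ define

$$F_k(w,\zeta)=|(p_k,w)|+\psi_k(\zeta)-c_k,\qquad f=\max\Big\{\|w\|,\ \|\zeta\|-2,\ \sup_kF_k\Big\}.$$

This function is finite, convex and Lipschitz, and its level sets are bounded. We claim that $f=F_k$ at the points $(\pm\vartheta r_kp_k,\zeta)$ in each of two cases:

- (a) $\vartheta=1/2$ and $\zeta\in Z_k$;
- (b) $\vartheta=1/6$ and $\zeta=\zeta_{k+1}$.

In case (b), the definition of $c_k$ gives $F_{k+1}=F_k$. In all other comparisons with $i>k$, the definition of $\phi_k$ together with (4.2) and (4.3) gives

$$F_k-F_i\ge(0.5-0.26-0.01)\,\omega_k>0.$$

For $i<k$, (4.1) gives

$$\vartheta r_k\big(|(p_i,p_k)|-\|p_k\|^2\big)\le\tfrac32r_k(R_i-R_k)\le\tfrac3{200}\sum_{l\ge i}\omega_l\le0.03\,\omega_i,$$

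so $F_k-F_i\ge(0.16-0.01-0.03)\,\omega_i>0$. Finally, $\|w\|\ge r_k/3$ at these points, so $F_k\ge2\|w\|-0.26\,r_k>\|w\|$, while $\|\zeta\|<2$. The claim is proved.

*4. The run.* Start at $(p_0/2,\zeta_0)$ and use the subgradients $(p_0,0)$ and $(-p_0,0)$. Stage 0 ends after one step.

Suppose stage $k\ge1$ begins at $(r_{k-1}p_{k-1}/2,\zeta_k)$ with the subgradient $(p_{k-1},0)$. The case of the opposite sign is symmetric.

The first step leads to $(r_kp_{k-1}/2,\zeta_k)$, where $f=F_{k-1}=F_k$ by (b). There we choose the subgradient $\frac12(p_{k-1},0)+\frac12(p_k,z_k)$, which leads to

$$(-r_kp_k/2,\ \zeta_k-r_kz_k/2).$$

By (a), we may next make $L_k$ steps with the subgradients $(\pm p_k,z_k)$, the sign being that of $(p_k,w)$. These steps bring $\zeta$ to $\zeta_{k+1}$, while $w$ alternates between $\pm r_kp_k/2$. From then on we use $(\pm p_k,0)$.

The stage cannot end after $N\le L_k+1$ steps. For $k\ge k_1$, the $\zeta$-part of the sum in Step 2 has norm $(N-\frac12)\|z_k\|>\varepsilon_k(N+1)$. For $k<k_1$ only $N=1$ is concerned, and the $w$-part has norm at least $3>2\varepsilon_k$.

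Every stage is finite, as shown in Section 2. So stage $k$ ends at $(\pm r_kp_k/2,\zeta_{k+1})$ with the subgradient $(\pm p_k,0)$, and the induction continues. The last coordinate of $x^{s_k}$ is $u_k$ for $k\ge k_1$, and it has no limit.

At the visited points $F_0\le f(x^0)$, and for $k\ge1$ the values of $F_k$ at the points (a) and (b) are at most $3/2<f(x^0)$. Hence $f(x^s)\le f(x^0)$. ∎

## 5. THE STOCHASTIC FINITE-DIFFERENCE ANALOG

The next method is Algorithm 3 of [4] without restarts and without averaging of the direction. It uses difference steps $\alpha_k>0$ and integers $\rho_k\ge1$, the least permitted lengths of the stages. The choice $\rho_k=1$ means that there is no waiting period.

**Description of Algorithm 2**

Choose $x^0$. Put $s=j=k=0$.

*Step 1.* Draw $u$ uniformly from $[-1,1]^n$, independently of the past. Put $\tilde x=x^s+\alpha_ku$ and, for $i=1,\dots,n$,

$$\xi_i^s=\frac{f(\tilde x_1,\dots,x_i^s+\alpha_k,\dots,\tilde x_n)-f(\tilde x_1,\dots,x_i^s-\alpha_k,\dots,\tilde x_n)}{2\alpha_k}.$$

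*Step 2.* Compute $x^{s+1}=x^s-r_k\xi^s$ and increase $s$ by one.

*Step 3.* If $s-j<\rho_k$ or $\|\xi^j+\dots+\xi^{s-1}\|>\varepsilon_k(s-j)$, return to Step 1.

*Step 4.* Put $j=s$, increase $k$ by one, and return to Step 1.

We keep the notation $s_k$ and $h_s$. Let $\mathcal F_s$ be generated by the first $s$ draws. The condition to be studied is

$$\sum_k\big(\lambda_k^2+\rho_kr_k^2\big)<\infty. \tag{5.1}$$

For $\rho_k=1$ it is equivalent to $\sum\lambda_k^2<\infty$.

**THEOREM 5.1** *Let problem $(*)$ be solved by Algorithm 2. Suppose that $\alpha_k\le ar_k$ for a constant $a$, that $\lambda_k$ is nonincreasing, and that (5.1) holds. Then $\mathbb E\sum h_s^2<\infty$, and $x^s$ converges almost surely to a point of $X^*$.*

**PROOF** We have $\|\xi^s\|\le B=G\sqrt n$. The vector $\bar g^s=\mathbb E(\xi^s\mid\mathcal F_s)$ is the gradient at $x^s$ of the convex function $\mathbb Ef(\cdot+\alpha_ku)$ [6]. This function lies between $f$ and $f+B\alpha_k$. Hence, for all $z$,

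$$f(z)\ge f(x^s)+(\bar g^s,z-x^s)-aBh_s. \tag{5.2}$$

With $\kappa=B^2+2aB$, it follows that for $\mathcal F_s$-measurable $z$,

$$\mathbb E\big(\|x^{s+1}-z\|^2\mid\mathcal F_s\big)\le\|x^s-z\|^2-2h_s\big(f(x^s)-f(z)\big)+\kappa h_s^2. \tag{5.3}$$

*1. Square summability.* Fix an integer $T$ and put

$$\tau_k=\min(s_k,T),\qquad A_k=r_k^2(\tau_{k+1}-\tau_k),\qquad\Delta_k=x^{\tau_{k+1}}-x^{\tau_k}.$$

If $N=\tau_{k+1}-\tau_k$ exceeds $\rho_k$, then Step 3, applied after $N-1$ steps, gives $r_k\varepsilon_k(N-1)<\|\Delta_k\|+Br_k$. In all cases, therefore,

$$A_k\le\lambda_k\|\Delta_k\|+q_k,\qquad q_k=\rho_kr_k^2+B\lambda_kr_k,\qquad\sum q_k<\infty.$$

Repeat the proof of Lemma 3.2 with (5.3) in place of (2.2), between the bounded stopping times $\tau_k$ and $\tau_{k+1}$. This gives

$$\mathbb E\big\|x^{\tau_{k+1}}-\Phi_{r_k(\tau_{k+1}-\tau_k)}x^{\tau_k}\big\|^2\le\kappa\,\mathbb EA_k.$$

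Put $U_k=\mathbb EU(x^{\tau_k})\ge0$. By Lemma 3.1,

$$c\,\mathbb E\|\Delta_k\|\le U_k-U_{k+1}+2\sqrt{\kappa\,\mathbb EA_k}.$$

Combining this with the bound on $A_k$ and the inequality between the arithmetic and geometric means, we get

$$\tfrac12\mathbb EA_k\le\frac{\lambda_k}c(U_k-U_{k+1})+\frac{2\kappa\lambda_k^2}{c^2}+q_k.$$

Since $\lambda_k$ is nonincreasing, the partial sums of $\lambda_k(U_k-U_{k+1})$ are at most $\lambda_0U(x^0)$. Summing over $k$ and letting $T\to\infty$ gives $\mathbb E\sum h_s^2<\infty$. In particular, all stages are almost surely finite.

*2. Existence of the limit.* The Robbins–Siegmund theorem [15] concerns nonnegative adapted variables with $\mathbb E(V_{s+1}\mid\mathcal F_s)\le V_s-Y_s+W_s$. It states that if $\sum W_s<\infty$ almost surely, then almost surely $V_s$ converges and $\sum Y_s<\infty$.

Apply it to (5.3) for $z$ in a countable dense subset of $X^*$. Almost surely $\|x^s-z\|$ converges for all $z\in X^*$, and $\sum h_s(f(x^s)-f^*)<\infty$. If $\sum h_s=\infty$, some limit point lies in $X^*$, and the whole sequence converges to it. If $\sum h_s<\infty$, the sequence converges because $\|\xi^s\|\le B$.

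*3. The limit is a minimizer.* By (5.2) with $z\in X^*$, the complement of $X^*$ is covered by countably many open balls $O$ with the following property. There are a unit vector $\theta$ and $\gamma\in(0,B]$ such that $(\bar g^s,\theta)\ge\gamma$ whenever $x^s\in O$ and the stage number is large.

In such a stage put $Y_i=(\xi^{s_k+i},\theta)$ until the stage ends or leaves $O$, and $Y_i=\gamma$ afterwards. Let $W_N=\sum_{i<N}(Y_i-\gamma/4)$. Conditionally on $\mathcal F_{s_k}$, the event $W_1\ge\gamma/4$ has probability at least $\gamma/(2B)$. For a small $\mu=\mu(\gamma,B)>0$ the process $e^{-\mu W_N}$ is a supermartingale. By the maximal inequality, all $W_N$ are nonnegative with conditional probability at least

$$\frac{\gamma}{2B}\big(1-e^{-\mu\gamma/4}\big).$$

On this event, if $\varepsilon_k<\gamma/4$, the stage cannot end without leaving $O$. By the conditional Borel–Cantelli lemma, infinitely many iterates lie outside $O$. So almost surely the limit belongs to none of these balls. ∎

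**REMARK** Only the boundedness of $\xi^s$ and (5.2) were used. The theorem therefore also holds for bounded unbiased stochastic subgradients.

**THEOREM 5.2** *Let $n\ge4$, let $\alpha_k=ar_k$ with a constant $a\ge2n$, and suppose that (5.1) fails. Then for*

$$f(x)=|x_1+\dots+x_n|$$

*and any $x^0$, the sequence of Algorithm 2 almost surely has no limit.*

In this example $X^*$ is a hyperplane, so the level sets are unbounded. The iterates perform a random walk along it. The stages are long because the walk is transient in dimension $n-1\ge3$. The next lemma makes this precise, using a Lyapunov function in the manner of Lamperti [9].

**LEMMA 5.3** *Let $Z_m$ be a martingale in $E^d$, $d\ge3$. Suppose its increments are bounded by $B$ and have conditional covariances $v_mI$ with $v_m\ge v_*>0$. There is $p=p(d,B,v_*)>0$ such that, for every $Z_0$ and $0<\varepsilon<p$,*

$$\mathbb P\big(\|Z_m\|>\varepsilon m\ \text{ for all }1\le m\le p/\varepsilon^2\big)\ge p.$$

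**PROOF** Constants depend only on $d$, $B$ and $v_*$. The Laplacian of $\|z\|^{-1/2}$ equals $-\frac12(d-\frac52)\|z\|^{-5/2}$. By Taylor's formula, $\|Z_m\|^{-1/2}$ is a supermartingale outside a ball of some radius $R>2B$. So from a point of norm at least $2^j$, the probability of ever reaching norm at most $b$ is bounded by

$$(b/2^j)^{1/2}+(R/2^j)^{1/2}. \tag{5.4}$$

Choose a unit vector $\theta$ with $(Z_0,\theta)\ge0$. The increments of $(Z_m,\theta)$ are bounded and centered, with conditional variance at least $v_*$. Hence each is at least $c_1$ with conditional probability at least $c_1$, for some $c_1\in(0,1)$.

Fix a large $j_0$ and put $m_0=\lceil2^{j_0}/c_1\rceil$. With probability at least $c_1^{m_0}$, we have $\|Z_m\|\ge c_1m$ for all $m\le m_0$. Condition on this event.

For $j\ge j_0$ let $T_j$ be the first $m\ge m_0$ with $\|Z_m\|\ge2^j$; thus $T_{j_0}=m_0$. Since $\|Z_m\|^2-dv_*m$ is a submartingale, $\mathbb ET_{j+1}\le C4^j$, with $C$ independent of $j_0$.

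Fix $q\in(0,1)$ and put $\kappa_j=2^j\varepsilon$. Suppose that $\|Z_m\|\le\varepsilon m$ for some $m\le q^2/\varepsilon^2$ with $T_j\le m<T_{j+1}$.

- If $\kappa_j\ge q$, then $\|Z_m\|\le2^jq^2/\kappa_j$.
- If $\kappa_j<q$, then either $T_{j+1}>4^j\kappa_j^{-1/2}$ or $\|Z_m\|\le2^j\kappa_j^{1/2}$.

By (5.4) and Markov's inequality, the total probability of these events is at most

$$\sum_{\kappa_j\ge q}q\kappa_j^{-1/2}+\sum_{\kappa_j<q}\big(C\kappa_j^{1/2}+\kappa_j^{1/4}\big)+\sum_{j\ge j_0}(R/2^j)^{1/2}\le C'\big(q^{1/4}+2^{-j_0/2}\big).$$

Choose $q$ and $j_0$ so that this is at most $1/2$, and take $p=\min(q^2,c_1^{m_0}/2)$. ∎

**PROOF OF THEOREM 5.2** In stage $k$ write $t=(x_1+\dots+x_n)/\alpha_k$. Then $\xi_i$ is the projection of $t+\sum_{l\ne i}u_l$ onto $[-1,1]$. One step changes $t$ by $-\frac1a\sum\xi_i$, which is at most $1/2$ in absolute value.

For $t\ge n-1$ all $\xi_i$ are nonnegative, and for $t\ge n-\frac12$ they are at least $1/2$. Negative $t$ is symmetric. So, while the stage lasts, the process approaches the strip $|t|\le n-\frac12$ at a positive speed, and does not leave it once inside.

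Let $P$ be the orthogonal projection onto the hyperplane $X^*$. The conditional law of $\xi$ is invariant under permutations of coordinates. Hence $P\xi$ has mean zero and covariance $v(t)P$, with $v$ continuous. For $t$ in the strip there is an open set of $u$ on which $|t+\sum_{l\ne i}u_l|<1$ for all $i$. On this set $P\xi=-Pu$. It follows that $v(t)\ge v_*>0$ on the strip.

Let $S_N$ be the sum of the first $N$ directions of the stage, continued indefinitely without the test. Its component normal to $X^*$ is bounded, and $PS_N/N\to0$ by the strong law for martingales. So every stage is almost surely finite.

Take $k$ with $\varepsilon_k<1/2$, and let $N_0$ be the number of steps made before entering the strip. For $N\le N_0$ we have $\|S_N\|\ge N$, so the stage does not end. For $N=N_0+m$, the normal component gives $\|S_N\|\ge N_0-2a\sqrt n$. If the stage ends at $N=N_0+m_k$, then $m_k\ge1$ and $\|S_N\|\le N/2$. Therefore

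$$N\le2m_k+4a\sqrt n\le C_1m_k,\qquad C_1=2+4a\sqrt n.$$

In particular,

$$m_k\ge\rho_k/C_1,\qquad\|PS_{N_0+m_k}\|\le C_1\varepsilon_km_k.$$

Apply Lemma 5.3 to $Z_m=PS_{N_0+m}$. For large $k$,

$$\mathbb P\big(m_k>p/(C_1\varepsilon_k)^2\mid\mathcal F_{s_k}\big)\ge p.$$

We finish with two standard facts [11, Ch. VII]. A series of uniformly bounded nonnegative adapted variables diverges almost surely where the series of their conditional expectations diverges. A martingale with bounded increments almost surely has no finite limit where the sum of its conditional variances is infinite.

Since (5.1) fails, the two lower bounds on $m_k$ and the first fact, applied to $\min(1,r_k^2m_k)$, give $\sum r_k^2m_k=\infty$ almost surely. For a unit vector $\theta\in X^*$, the martingale $(x^s,\theta)$ has bounded increments, and its conditional variances sum to at least $v_*\sum r_k^2m_k$. By the second fact it has no limit. ∎

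**COROLLARY 5.4** *Let $n\ge4$, let $\alpha_k=ar_k$ with $a\ge2n$, and let $r_k/\varepsilon_k$ be nonincreasing. Algorithm 2 converges almost surely to a minimizer, for every problem $(*)$ on $E^n$ and every initial point, if and only if*

$$\sum_kr_k^2\big(\varepsilon_k^{-2}+\rho_k\big)<\infty.$$
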